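# Decoding Without Disturbance for Faithful Classical–Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reliable decoder can be implemented so that it disturbs the received codeword only slightly. We ask what rate remains if it must disturb much less, or not at all. For classical–quantum channels with invertible output states we prove a coding theorem and a strong converse for decoding without disturbance. Both persist for disturbance up to $\mu^{3n}$, where $n$ is the block length and $\mu$ the least output eigenvalue. For almost every channel we compute this capacity: it depends only on the output spectra, and is attained by repeating letters and measuring Young diagrams. For almost every channel we also show that any exponential decay of the disturbance, however slow, forces the rate strictly below the Holevo capacity.

## I. Introduction

Winter's proof of the coding theorem for classical–quantum channels [1] rests on the gentle measurement lemma: a decoder that is almost always right leaves the codeword almost as it was. A classical decoder does better, since it leaves the received word alone even when it errs. The present work asks how far a quantum decoder can follow it. We keep the error probability fixed and treat the disturbance as a separate constraint.

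The closest earlier work concerns sources. Koashi and Imoto [2] found what can be learnt about a given family of states without disturbing it, namely its classical part. Kuramochi [3] showed that the classical part of a full product of families is the product of the classical parts. Barnum, Hayden, Jozsa and Winter [4] proved that an irreducible source of pure states yields information at rate zero when the disturbance tends to zero. In channel coding, however, the sender chooses which product states occur. This choice can create a classical part where the letters have none, and to our knowledge the best choice has not been studied.

In section IV we attach a Lie group to a code, and read the classical part from its simple factors. In section V we show that a very gentle decoder is almost invariant under these factors. This gives the coding theorem and strong converse of section VI. Section VII uses a different argument to show that, for almost every channel, the gentle measurement lemma already gives all that can be had at the Holevo capacity, on the exponential scale.

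## II. Prerequisites and notation

Logarithms are natural, and $D(\rho\|\omega)=\operatorname{Tr}\rho(\log\rho-\log\omega)$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The letter $K$ stands for constants that do not depend on the block length.

An *instrument* is a finite family of completely positive maps $\mathcal D_m$ from a system to itself whose sum $\mathcal D$ preserves the trace. Its observable is $D_m=\mathcal D_m^*(1)$.

Two results of [1] will be used. The gentle measurement lemma (Lemma 9 there) says that $0\le T\le1$ and $\operatorname{Tr}\rho T\ge1-\lambda$ imply $\|\rho-\sqrt T\rho\sqrt T\|_1\le\sqrt{8\lambda}$. The strong converse (Theorem 13 and its proof) bounds the logarithm of the size of a code with codewords of type $P$ and error $\lambda<1$ by $nI(P;W)+K\sqrt n$, uniformly in $P$.

Finally, let $\rho$ be a mixture of product states on $n$ systems, all of whose factors are at least $\mu1$. Then for every set $S$ of positions
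$$\mu^{|S|}\,1_S\otimes\operatorname{Tr}_S\rho\ \le\ \rho\ \le\ 1_S\otimes\operatorname{Tr}_S\rho, \tag{1}$$
as one checks term by term.

## III. Channels and gentle codes

A channel $W$ assigns to each letter $x\in\mathcal X$ a state $W_x$ on $\mathcal H$. We fix finite $a=|\mathcal X|\ge2$ and $d=\dim\mathcal H\ge2$, and write
$$PW=\sum_xP(x)W_x,\qquad I(P;W)=\sum_xP(x)D(W_x\|PW),\qquad C(W)=\max_PI(P;W).$$
The channel is *faithful* if the least eigenvalue $\mu$ of the $W_x$ is positive. In that case $h_x$ denotes the traceless part of $\log W_x$.

A *code book* is a map $f:\mathcal M\to\mathcal X^n$ on a finite set, with states $\rho_m=W_{f(m)_1}\otimes\cdots\otimes W_{f(m)_n}$. An $(n,\lambda,\epsilon)$*-code* is a code book together with an instrument on $\mathcal H^{\otimes n}$, whose outcomes include $\mathcal M$, such that
$$\operatorname{Tr}\rho_mD_m\ge1-\lambda\quad\text{and}\quad\|\mathcal D(\rho_m)-\rho_m\|_1\le\epsilon\qquad\text{for all }m\in\mathcal M .$$
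The instrument is arbitrary, so it may try to repair the damage it has done. Let $N(n,\lambda,\epsilon)$ be the largest possible $|\mathcal M|$.

At each rate below $C(W)$ there are codes with exponentially small error $\lambda_n$ [5]. By the gentle measurement lemma, the instrument $\rho\mapsto\sqrt{D_m}\rho\sqrt{D_m}$ has disturbance at most $\sqrt{8\lambda_n}+\lambda_n$. Hence for $\lambda\in(0,1)$
$$\tfrac1n\log N(n,\lambda,\epsilon_n)\to C(W)\qquad\text{if }\epsilon_n=e^{-o(n)}. \tag{2}$$
Our subject is what happens below this level.

Let $P_y$ be the Schur–Weyl projectors on $\mathcal H^{\otimes k}$, indexed by the Young diagrams $y$ with $k$ boxes and at most $d$ rows. This is the observable of Keyl and Werner [6]. It defines a classical channel
$$S_k(y|x)=\operatorname{Tr}W_x^{\otimes k}P_y ,$$
which depends only on the spectra of the $W_x$. Put
$$C_{\rm S}(W)=\max_{k\ge1}\tfrac1kC(S_k).$$
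The maximum exists because $C(S_k)\le\log a$. Let $C_{\rm cl}(W)$ be the maximum of $I(P;W)$ over those $P$ that are supported on commuting states.

Call a faithful channel *regular* if the following hold.

- **(R1)** Whenever $W_x$ and $W_{x'}$ do not commute, $\mathrm ih_x$ and $\mathrm ih_{x'}$ generate the Lie algebra $\mathfrak{su}(d)$.
- **(R2)** If $d\ge3$, no $h_x$ has the same spectrum as any $-h_{x'}$.

Here are our results.

**Theorem 1.** *Let $W$ be faithful and $\lambda\in(0,1)$.*

*(a) There is a number $C_0(W)$, independent of $\lambda$, such that $\frac1n\log N(n,\lambda,\epsilon_n)\to C_0(W)$ whenever $0\le\epsilon_n\le\mu^{3n}$.*

*(b) If $W$ is regular, then*
$$C_0(W)=\max\{C_{\rm cl}(W),\,C_{\rm S}(W)\},$$
*and $|\log N(n,\lambda,\epsilon)-nC_0(W)|\le K(\lambda,W)\sqrt n$ for $0\le\epsilon\le\mu^{3n}$.*

*(c) Suppose $I(P;W)$ has a unique maximizer $P$, and the states in its support do not all commute. Then for every $\Delta>0$*
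$$\limsup_{n\to\infty}\tfrac1n\log N(n,\lambda,e^{-\Delta n})<C(W).$$

*Proof.* Define $C_0$ by (3) below. Part (a) follows from Theorems 8 and 9, part (b) from these and Lemma 4, and part (c) is Theorem 16. ∎

The hypotheses exclude very little.

**Lemma 2 (Generic channels).** *Every faithful qubit channel is regular. For all $a,d\ge2$, Lebesgue almost every channel is regular, has $C_{\rm cl}(W)=0$, and satisfies the hypothesis of (c).*

*Proof.* Any two noncommuting elements generate $\mathfrak{su}(2)$, which gives the first claim.

The map $W_x\mapsto h_x$ is a diffeomorphism from the invertible states onto the traceless Hermitian matrices. The pairs generating $\mathfrak{su}(d)$ form a Zariski open set, which is nonempty [7]. Failure of (R2) implies $\operatorname{Tr}h_x^3=-\operatorname{Tr}h_{x'}^3$, a proper algebraic condition for $d\ge3$. So almost every channel is regular and has no two commuting letters.

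The convex function $C(W)$ is differentiable almost everywhere. At such a point, its gradient in $W_x$ is that of $I(P;W)$ for every maximizer $P$, namely the traceless part of $P(x)(\log W_x-\log PW)$. All maximizers have the same $PW$, by strict concavity of the entropy. This determines $P(x)$ unless $W_x=PW$. In that case $P(x)=0$, because letters in the support satisfy $D(W_x\|PW)=C(W)>0$. Thus $P$ is unique, and its support has at least two letters. ∎

## IV. The group of a code book

In this section $W$ is faithful, and a code book $f$ of length $n$ is fixed. Let $\mathfrak g\subset\mathfrak u(d)^n$ be the real Lie algebra generated by the elements
$$A_m=(\mathrm i\log W_{f(m)_1},\dots,\mathrm i\log W_{f(m)_n}).$$
Like every subalgebra of $\mathfrak u(d)^n$, it splits as
$$\mathfrak g=\mathfrak g_0\oplus\mathfrak g_1\oplus\cdots\oplus\mathfrak g_r,$$
with centre $\mathfrak g_0$ and compact simple ideals $\mathfrak g_1,\dots,\mathfrak g_r$. Comparing ranks gives $r\le nd$.

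Let $G=G_0\times G_1\times\cdots\times G_r$ be the corresponding simply connected group. Its commutator subgroup $G'=G_1\times\cdots\times G_r$ is compact. Since the $A_m$ generate $\mathfrak g$, the elements $e^{sA_m}$, $s\in\mathbb R$, generate $G$ as an abstract group [8]. The group acts on $\mathcal H^{\otimes n}$ by product unitaries $U(g)$, with $U(e^{sA_m})=\rho_m^{\mathrm is}$. Define the *twirled codewords*
$$\tau_m=\int_{G'}U(g)\rho_mU(g)^*\,dg .$$

**Lemma 3 (Classical part).** *There are orthogonal projectors $Q_j$ with sum $1$, commuting with all $\rho_m$, such that*
$$\tau_m=\sum_j\operatorname{Tr}(\rho_mQ_j)\,\frac{Q_j}{\operatorname{Tr}Q_j}.$$

*Proof.* The algebra generated by the $\rho_m$ is the span of $U(G)$, and so it contains $\tau_m$. Now $\tau_m$ commutes with $U(G')$ by construction, and with $U(G_0)$ because $G_0$ is central. Hence $\tau_m$ is a combination of the minimal central projectors $Q_j$ of this algebra. The coefficients follow from $\operatorname{Tr}\tau_mQ_j=\operatorname{Tr}\rho_mQ_j$. ∎

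Write $C(f)$ for the capacity of the channel $m\mapsto\tau_m$, which is that of the classical channel $m\mapsto(\operatorname{Tr}\rho_mQ_j)_j$. We set
$$C_0(W)=\sup_{n,f}\tfrac1nC(f). \tag{3}$$

**Lemma 4 (Regular channels).** *If $W$ is regular, the supremum (3) is attained and equals $\max\{C_{\rm cl}(W),C_{\rm S}(W)\}$.*

*Proof.* A code book of length one with commuting letters has $\tau_m=\rho_m$, so one of these attains $C_{\rm cl}$. For the code book $x\mapsto x\cdots x$ of length $k$, the $P_y$ commute with $U(G)$. Hence $\operatorname{Tr}\tau_xP_y=S_k(y|x)$ and $C(f)\ge C(S_k)$. It remains to bound $C(f)$ for arbitrary $f$.

Let $\pi_i:\mathfrak g\to\mathfrak u(d)$ be the projection to position $i$. If the letters occurring there commute, then $\pi_i$ kills $\mathfrak g_1,\dots,\mathfrak g_r$, and the twirl leaves that position alone.

Otherwise $\pi_i\mathfrak g\supset\mathfrak{su}(d)$ by (R1). Then $\pi_i$ maps exactly one simple ideal $\mathfrak g_c$ isomorphically onto $\mathfrak{su}(d)$, kills the others, and maps $\mathfrak g_0$ to scalars. It therefore sends the $\mathfrak g_c$-component of $A_m$ to $\mathrm ih_{f(m)_i}$. Collect the positions with the same $c$ into a block.

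For $i,j$ in one block we obtain an automorphism of $\mathfrak{su}(d)$ which takes $\mathrm ih_{f(m)_i}$ to $\mathrm ih_{f(m)_j}$ for all $m$. An automorphism has the form $A\mapsto uAu^*$ or, for $d\ge3$, the form $A\mapsto-uA^{\mathsf T}u^*$. The second is excluded by (R2).

Thus, after a change of basis at each position that does not depend on $m$, a block of size $k$ carries a state $W_x^{\otimes k}$, and $G_c$ acts on it by the unitaries $u^{\otimes k}$, $u\in SU(d)$. By Schur–Weyl duality the twirl of this state is $\sum_yS_k(y|x)P_y/\operatorname{Tr}P_y$.

So $\tau_m$ is a product over the blocks and the commuting positions. The Holevo information of an ensemble of product states is subadditive. A block of size $k$ contributes at most $C(S_k)\le kC_{\rm S}$, and a commuting position at most $C_{\rm cl}$. ∎

A decoder which is only approximately gentle will be approximately invariant under the *cocycles*
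$$u_{m,m'}(s)=e^{sA_m}e^{-sA_{m'}} .$$
The errors add up along products, so we need to reach all of $G'$ in few steps. The commutator argument in the next proof is the one familiar from Barrington's theorem [9].

**Lemma 5 (Short words).** *There is $L=L(W)$ such that, for every code book of length $n$, each element of $G'$ is a product of at most $Ln^3$ cocycles with $|s|\le L$.*

*Proof.* Let $\Sigma_\ell$ be the compact set of products of at most $\ell$ cocycles with $|s|\le\ell$. Since $u_{m,m'}(s)^{-1}=u_{m',m}(s)$, the union $\Sigma$ of these sets is a group. The identities
$$u_{m,m'}(s)=u_{m,l}(s)\,u_{l,m'}(s),\qquad e^{tA_l}u_{l,m}(s)e^{-tA_l}=u_{l,m}(s+t)\,u_{m,l}(t)$$
show that it is normal in $G$. In $G/\Sigma$ all the generating one-parameter groups coincide. So the quotient is abelian, and $\Sigma\supset G'$.

For distinct $c,c'\ge1$, the images of the $\Sigma_\ell$ therefore exhaust $G_c\times G_{c'}$. By Baire's theorem one of them has an interior point, and by compactness a later one is the whole group. The same holds for a single factor $G_c$.

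The required $\ell$ can be bounded in terms of $W$ alone. Choose two positions so that the projection $\pi$ onto them is nonzero on both $\mathfrak g_c$ and $\mathfrak g_{c'}$. Then $\pi\mathfrak g$ is the Lie algebra of a code book of length two. The map $\pi$ identifies $\mathfrak g_c$ and $\mathfrak g_{c'}$ with simple ideals of $\pi\mathfrak g$, and the components of $A_m$ with those of $\pi A_m$. Since $\mathcal X^2$ has finitely many subsets, one $\ell$ serves in all cases.

We now claim the following. For $c\geq1$, $g\in G_c$, and a set $J$ of at most $2^j$ other indices from $\{1,\dots,r\}$, some product of at most $4^j\ell$ cocycles with $|s|\le\ell$ has component $g$ at $c$ and trivial components in $J$.

The case $j=0$ was just shown. For the inductive step, Gotô's theorem [10] says that every element of a compact connected semisimple group is a commutator, so $g=[g_1,g_2]$. Split $J$ into halves, take the words for $g_1$ and the first half and for $g_2$ and the second half, and form their commutator. This word is also trivial in $G_0$.

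Choose $j\ge1$ with $r\le2^j\le2r$ and multiply over $c$. Every element of $G'$ is then a word of length at most $4r^3\ell\le4d^3\ell n^3$. ∎

## V. On very gentle measurements

Write an instrument in Stinespring form,
$$\mathcal D(\rho)=\operatorname{Tr}_EV\rho V^*,\qquad D_m=V^*(1\otimes\Pi_m)V,$$
with an isometry $V$ and projectors $\Pi_m$ on an environment $E$. For a unitary $u$ put $\partial(u)=\|Vu-(u\otimes1)V\|$. Clearly
$$\partial(uv)\le\partial(u)+\partial(v),\qquad\|u^*D_mu-D_m\|\le2\partial(u). \tag{4}$$

For $\epsilon=0$ the next lemma belongs to Petz's theory of sufficiency [11]. The use of resolvents to make such statements quantitative follows Carlen and Vershynina [12].

**Lemma 6 (Cocycles).** *Let $\rho,\sigma\ge\nu1$ be states, $\nu>0$, each of which $\mathcal D$ moves by at most $\epsilon$ in trace norm. Then for real $s$*
$$\partial(\sigma^{\mathrm is}\rho^{-\mathrm is})\le e^{\pi|s|}\Big(10+\log\frac1\nu\Big)\frac{\sqrt\epsilon}{\nu}.$$

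*Proof.* We may assume $\gamma=\epsilon/\nu\le\frac12$, since otherwise the right side exceeds $2$. Put $\rho'=\mathcal D(\rho)$ and $\sigma'=\mathcal D(\sigma)$. Then $(1-\gamma)\rho\le\rho'\le(1+\gamma)\rho$, and likewise for $\sigma'$.

For $t>0$ the concave quadratic function
$$q(X)=2\operatorname{Re}\operatorname{Tr}\rho X-\operatorname{Tr}\sigma XX^*-t\operatorname{Tr}\rho X^*X$$
is maximal at the solution $X_t$ of $\sigma X+tX\rho=\rho$. Define $q'$ and $X_t'$ from $\rho',\sigma'$ in the same way. Put $Y=(X'_t\otimes1)V$ and $w_t=Y-VX_t$, and consider
$$\hat q=2\operatorname{Re}\operatorname{Tr}\rho V^*Y-\operatorname{Tr}\sigma V^*YY^*V-t\operatorname{Tr}\rho Y^*Y .$$
Because $VV^*\le1$, we have $\hat q\ge q'(X'_t)\ge q'(X_t)$. On the other hand, when we insert $Y=VX_t+w_t$ the terms linear in $w_t$ cancel, so that $\hat q\le q(X_t)-t\operatorname{Tr}\rho w_t^*w_t$. Therefore
$$t\nu\|w_t\|^2\le q(X_t)-q'(X_t).$$

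We estimate the right side in two ways. First, $\|X_t\|_2\le1/\nu$, and the two quadratic terms of $q(X_t)$ have total size $\operatorname{Tr}\rho X_t\le1/\nu$. This gives the bound $2\epsilon/\nu+\gamma/\nu\le3\gamma/\nu$. Second,
$$\tfrac1t-q(X)=\tfrac1t\operatorname{Tr}\rho(1-tX)^*(1-tX)+\operatorname{Tr}\sigma XX^*$$
is a positive linear functional of $(\rho,\sigma)$. So the right side is also at most $\gamma(\frac1t-q(X_t))$. Comparison with $X=0$ and $X=t^{-1}1$ bounds this by $\gamma\min\{t^{-1},t^{-2}\}$. Together,
$$\|w_t\|\le\frac{\sqrt\epsilon}\nu\min\Big\{\sqrt{\tfrac3{\nu t}},\ t^{-1},\ t^{-3/2}\Big\},\qquad\int_0^\infty\|w_t\|\,dt\le\frac{\sqrt\epsilon}{\nu}\Big(6+\log\frac1\nu\Big),$$
where the integral was split at $\nu$ and at $1$.

For spectral decompositions $\sigma=\sum_j\alpha_jE_j$ and $\rho=\sum_k\beta_kF_k$ one has $X_t=\sum_{j,k}(\alpha_j/\beta_k+t)^{-1}E_jF_k$. The integral formula for powers then gives
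$$u:=\sigma^{\mathrm is}\rho^{-\mathrm is}=1+\frac{\sin(\pi\mathrm is)}\pi\int_0^\infty t^{\mathrm is}\Big(\frac1{1+t}-X_t\Big)dt,$$
and similarly for $u'=\sigma'^{\,\mathrm is}\rho'^{\,-\mathrm is}$. Hence
$$\|Vu-(u'\otimes1)V\|\le e^{\pi|s|}\int_0^\infty\|w_t\|\,dt.$$
Operator monotonicity of the logarithm gives $\|\log\rho'-\log\rho\|\le2\gamma$, and the same for $\sigma$. Thus $\|u-u'\|\le4|s|\gamma\le4e^{\pi|s|}\sqrt\epsilon/\nu$, and adding the two bounds finishes the proof. ∎

We can now remove a very small disturbance altogether.

**Lemma 7 (Stability).** *Let $W$ be faithful. For every $(n,\lambda,\epsilon)$-code there is an observable $(\tilde D_m)$ in the span of the $Q_j$ with*
$$\operatorname{Tr}\rho_m\tilde D_m\ge1-\lambda-K(W)\,n^4\mu^{-n}\sqrt\epsilon\qquad\text{for all }m\in\mathcal M.$$

*Proof.* Lemma 5, Lemma 6 with $\nu=\mu^n$, and (4) show that
$$\|U(g)^*D_mU(g)-D_m\|\le K(W)\,n^4\mu^{-n}\sqrt\epsilon\qquad\text{for all }g\in G'.$$
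Averaging over $g$ yields the stated bound for $\operatorname{Tr}\tau_mD_m$. By Lemma 3 this number equals $\operatorname{Tr}\rho_m\tilde D_m$, where $\tilde D_m=\sum_j\operatorname{Tr}(D_mQ_j)\,Q_j/\operatorname{Tr}Q_j$. ∎

## VI. Code bounds

**Theorem 8 (Code construction).** *Let $W$ be faithful, $f$ a code book of length $k$, and $\lambda\in(0,1)$. Then*
$$\log N(n,\lambda,0)\ge\tfrac nk\,C(f)-K(\lambda,W,f)\sqrt n .$$

*Proof.* Concatenate $\lfloor n/k\rfloor$ words of $f$, and pad with a fixed letter. On each word apply the instrument $\rho\mapsto Q_j\rho Q_j$. Its projectors commute with all the states that can occur, so the disturbance is zero. The outcomes form a memoryless classical channel of capacity $C(f)$, to which we apply the coding theorem (the commutative case of [1, Theorem 1]). ∎

The converse follows Wolfowitz's pattern, but the classical channel of a code book need not be memoryless. We bound the variance through a Lipschitz property of the log-likelihood, as Polyanskiy and Verdú [13] do for classical codes, with the quantum notion of Lipschitz constant from [14].

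**Theorem 9 (Strong converse).** *Let $W$ be faithful, $\lambda\in(0,1)$ and $\epsilon\le\mu^{3n}$. Then*
$$\log N(n,\lambda,\epsilon)\le nC_0(W)+K(\lambda,W)\sqrt n .$$

*Proof.* Since $N(n,\lambda,\epsilon)\le d^n/(1-\lambda)$, we may take $n$ large. Lemma 7 then gives $\operatorname{Tr}\tau_m\tilde D_m\ge p:=(1-\lambda)/2$.

Let $\bar\tau$ be the capacity-achieving mixture of the $\tau_m$, so that $D(\tau_m\|\bar\tau)\le C(f)\le nC_0$ for all $m$. The operator $\Lambda_m=\log\tau_m-\log\bar\tau$ lies in the span of the $Q_j$. It therefore has the same distribution in $\tau_m$ as in the product state $\rho_m$, and its mean is at most $nC_0$.

Both $\tau_m$ and $\bar\tau$ satisfy (1). By operator monotonicity of the logarithm, for each $i$ the operator $\Lambda_m$ is within $\log(1/\mu)$ in norm of one that acts trivially at position $i$.

Let $\mathsf E_i$ be the orthogonal projection onto the operators acting trivially at $i$, for the inner product $\operatorname{Tr}\rho_mA^*B$. As $\rho_m$ is a product state, the $\mathsf E_i$ commute, and their product projects onto the scalars. From $1-\prod_i\mathsf E_i\le\sum_i(1-\mathsf E_i)$ we get $\operatorname{Var}\Lambda_m\le n\log^2\mu$.

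Put $b=nC_0+\sqrt{2n/p}\,\log(1/\mu)$, and let $\Gamma_m$ be the spectral projector $\{\Lambda_m\le b\}$. By Chebyshev's inequality, and since all the operators commute,
$$\tfrac p2\le\operatorname{Tr}\tau_m\Gamma_m\tilde D_m\le e^b\operatorname{Tr}\bar\tau\tilde D_m .$$
Summing over $m$ gives $|\mathcal M|\le2e^b/p$. ∎

**Remark 10.** For almost every channel, then, an optimal code repeats each letter a fixed number $k$ of times. Take two noncommuting faithful qubit states, one close to pure and one close to maximally mixed. In the limit $S_k$ is equivalent to a Z-channel with crossover probability $(k+1)2^{-k}$. Evaluating $k\le7$, and using $C(S_k)\le1$ bit beyond that, shows that the best choice is $k=5$. This gives about $0.127$ bits per letter, against a Holevo capacity of about $0.322$ bits.

**Remark 11.** The form of the condition $\epsilon\le\mu^{3n}$ is right: the constant $3$ cannot be replaced by $1/5$. Take two noncommuting qubit states of spectrum $(1-\mu,\mu)$, so that $C_0=0$. If their Bloch vectors are nearly opposite, a fixed measurement turns them into a binary symmetric channel with crossover probability at most $2\mu$. Codes of positive rate and relative distance $0.45$ have error at most $2^n(8\mu)^{0.225n}$, by the Bhattacharyya bound. Preparing the decoded word afresh causes at most twice this disturbance, which is below $\mu^{n/5}$ when $\mu$ is small.

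**Remark 12.** Decoding without disturbance contains both of Shannon's capacities. For commuting outputs it gives the ordinary one. For pure outputs, two undisturbed nonorthogonal states leave the environment in the same state [15], and so have the same outcome statistics. For $\lambda<\frac12$ the codewords must therefore be pairwise orthogonal, and one obtains the zero-error capacity of the confusability graph. A formula for all channels, faithful or not, would have to include that quantity.

## VII. The Holevo capacity

When the disturbance is $e^{-\Delta n}$ with small $\Delta$, Lemma 7 says nothing. Instead we feed the decoder independent letters in place of a codeword. We shall see that a capacity-achieving decoder must then, with probability that is not exponentially small, imitate a single-letter instrument which does not exist. Three lemmas prepare this, and $W$ is faithful throughout.

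The first is the strong converse to Stein's lemma [16], in the role of a shadow bound.

**Lemma 13 (Shadows).** *Let $\omega_x$, $x\in\mathcal X$, be positive definite operators, and $p>0$. If $0\le T\le1$ and $\operatorname{Tr}(T\bigotimes_iW_{x_i})\ge p$, then*
$$\log\operatorname{Tr}\Big(T\bigotimes_i\omega_{x_i}\Big)\ge-\sum_iD(W_{x_i}\|\omega_{x_i})-K(p,W,\omega)\sqrt n .$$

*Proof.* For $1<\alpha\le2$, data processing gives $(\operatorname{Tr}\rho T)^\alpha(\operatorname{Tr}\omega T)^{1-\alpha}\le\operatorname{Tr}\rho^\alpha\omega^{1-\alpha}$. Apply this to the two products with $\alpha=1+n^{-1/2}$, and use
$$\log\operatorname{Tr}W_x^\alpha\omega_x^{1-\alpha}=(\alpha-1)D(W_x\|\omega_x)+O((\alpha-1)^2).\qquad∎$$

The second carries exponentially rare events from a code to a product state. It is a relative of the quantum blowing-up lemmas, for which see Beigi and Tomamichel [17]. Subharmonicity takes the place of their polynomial approximation of a product projector.

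**Lemma 14 (Transfer).** *For $c>0$ there is $c'=c'(c,\mu)>0$ with the following property. If $\bar\rho$ satisfies (1), $\sigma$ is a state on $\mathcal H$, $0\le T\le1$, and $\operatorname{Tr}\bar\rho T\le e^{-cn}$, then*
$$\big\|\sqrt{\bar\rho}\sqrt{\sigma^{\otimes n}}\big\|_1\cdot\operatorname{Tr}\sigma^{\otimes n}T\le e^{-c'n}.$$

*Proof.* By Uhlmann's theorem there are purifications $v^{\otimes n}$ of $\sigma^{\otimes n}$ and $\xi$ of $\bar\rho$ whose inner product is the first factor. With $\Pi=|v\rangle\langle v|$ define the polynomial
$$g(z)=\langle v^{\otimes n}|\,T\,\big(z1+(1-z)\Pi\big)^{\otimes n}|\xi\rangle .$$
We have to bound $g(0)$. For $|z|=1$ the tensor power is unitary, so $|g(z)|\le1$.

For a set $S$ of positions, the reduced operator of $\Pi^{\otimes S}\xi$ on $\mathcal H^{\otimes n}$ is at most $\sigma^{\otimes S}\otimes\operatorname{Tr}_S\bar\rho\le\mu^{-|S|}\bar\rho$. Expanding the tensor power, we find for $|z|=1$
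$$|g(z)|\le\sum_S|1-z|^{|S|}\,\big\|\sqrt T\,\Pi^{\otimes S}\xi\big\|\le\big(1+|1-z|/\sqrt\mu\big)^ne^{-cn/2}.$$
This is at most $e^{-cn/4}$ on an arc around $1$ whose length depends only on $c$ and $\mu$. The claim follows because $\log|g(0)|$ is at most the mean of $\log|g|$ over the unit circle. ∎

For the third lemma let $P$ have support $\mathcal X_0$, and put $\sigma=PW$. The derivative of the logarithm at $\sigma$ in the direction $W_y$ is
$$L_y=\int_0^\infty(\sigma+s)^{-1}W_y(\sigma+s)^{-1}ds .$$
The operators $P(y)L_y$ form an observable. We show that it cannot be measured without disturbance.

**Lemma 15 (One letter).** *Suppose the $W_x$, $x\in\mathcal X_0$, do not all commute. Then there are $\eta>0$ and Hermitian operators $F_y$ ($y\in\mathcal X$) and $B_x$ ($x\in\mathcal X_0$), with $\operatorname{Tr}W_xB_x=0$, such that every instrument $(\mathcal E_y)_{y\in\mathcal X}$ on $\mathcal H$, with sum $\mathcal E$ and observable $(E_y)$, satisfies*
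$$\sum_y\operatorname{Tr}F_yE_y+\sum_xP(x)\operatorname{Tr}B_x\mathcal E(W_x)\le\kappa-4\eta,\qquad\kappa:=\sum_yP(y)\operatorname{Tr}F_yL_y .$$

*Proof.* The tuples $((E_y)_y,(\mathcal E(W_x))_{x\in\mathcal X_0})$ form a compact convex set. It suffices to show that this set misses $((P(y)L_y)_y,(W_x)_{x\in\mathcal X_0})$. A separating hyperplane then gives $F_y$ and $B_x$, and we normalize $B_x$ by adding a multiple of $1$.

Suppose some instrument produces that tuple. Let $\mathfrak N$ be the $*$-algebra generated by the unitaries $\rho^{\mathrm is}\sigma^{-\mathrm is}$, where $\rho$ is a mixture of the $W_x$, $x\in\mathcal X_0$. By Lemma 6 with $\epsilon=0$ and (4), the $E_y$ commute with $\mathfrak N$.

Differentiating in $s$ shows $\log\rho-\log\sigma\in\mathfrak N$. Differentiating this along the segment from $\sigma$ to $W_y$ shows $L_y\in\mathfrak N$ for $y\in\mathcal X_0$. Hence these $L_y$ are central in $\mathfrak N$.

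Conjugation by $\sigma^{\mathrm it}$ preserves $\mathfrak N$, by the cocycle identity in the proof of Lemma 5. It permutes the minimal central projectors continuously, so it fixes them. Thus $L_y$ commutes with $\sigma$, and
$$W_y=\int_0^1\sigma^sL_y\sigma^{1-s}ds=\sigma L_y\qquad(y\in\mathcal X_0).$$
These operators commute with one another, contrary to the hypothesis. ∎

**Theorem 16 (Exponential gentleness costs rate).** *Let $W$ be faithful. Suppose $I(P;W)$ has a unique maximizer $P$, and the states in its support do not all commute. Then for $\lambda\in(0,1)$ and $\Delta>0$*
$$\limsup_{n\to\infty}\tfrac1n\log N(n,\lambda,e^{-\Delta n})<C(W).$$

*Proof.* Otherwise there are, for infinitely many $n$, such codes with $\log|\mathcal M|\ge nC(W)-o(n)$. Passing to subcodes, we may assume that all codewords have one type $P_n$. The strong converse of [1] gives $I(P_n;W)\to C(W)$, whence $P_n\to P$. We call a quantity *negligible* if it is at most $e^{-cn}$ for some $c>0$ and all large $n$ in our sequence.

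Take $F_y,B_x,\kappa,\eta$ from Lemma 15, and fix an observable $(M_o)$ on $\mathcal H$ which spans the Hermitian operators. For a small $\beta>0$, to be chosen below, put
$$\tilde W_x=(1-\beta)W_x+\beta\sigma,\qquad\omega_{xr}=P(x)\,\tilde W_x^{1/2}M_r\tilde W_x^{1/2}\qquad(x\in\mathcal X_0).$$
The $\omega_{xr}$ sum to $\sigma$ and span the Hermitian operators. Choose real functions $\phi$ and $\psi$, the latter independent of $\beta$, with
$$F_y=\sum_{x,r}\phi(x,r,y)\,\omega_{xr},\qquad B_x=\sum_o\psi(x,o)M_o .$$

Consider the following experiment. Independently at each position, draw $(X_i,R_i)=(x,r)$ with probability $\operatorname{Tr}\omega_{xr}$ and prepare the state proportional to $\omega_{xr}$. Apply the decoder, and let $Y^n$ be the codeword it names (a fixed word if the outcome is not in $\mathcal M$). Then measure $(M_o)$ at every position of the state it leaves, with results $O^n$. Set
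$$\Phi=\frac1n\sum_i\phi(X_i,R_i,Y_i),\qquad\Psi=\frac1n\sum_i\psi(X_i,O_i).$$
We prove three statements, which are plainly incompatible:

1. $\Pr\{\Phi>\kappa-\eta\}$ is not negligible.
2. $\Pr\{\Phi+\Psi>\kappa-2\eta\}$ is negligible if $\beta$ is small.
3. $\Pr\{\Psi<-\eta\}$ is negligible if $\beta$ is small.

*Statement 1.* For small $t>0$ we have $1+t\phi>0$, and
$$\mathbb E\,e^{tn\Phi}\ge\mathbb E\prod_i\big(1+t\phi(X_i,R_i,Y_i)\big)\ge\sum_{m\in\mathcal M}\operatorname{Tr}D_m\bigotimes_i(\sigma+tF_{f(m)_i}).$$
By Lemma 13 and the size of $\mathcal M$,
$$\liminf_n\tfrac1n\log\mathbb E\,e^{tn\Phi}\ge\sum_yP(y)\operatorname{Tr}W_y\big(\log(\sigma+tF_y)-\log\sigma\big)=t\kappa+O(t^2).$$
If the probability in question were at most $e^{-cn}$, the expectation would be at most $e^{tn(\kappa-\eta)}+e^{-cn+tn\max|\phi|}$. For small $t$ this contradicts the lower bound.

*Statement 2.* Run the experiment on one position, with an arbitrary instrument in place of the decoder. The mean of $\phi+\psi$ is the left side in Lemma 15 with $\tilde W_x$ in place of $W_x$. It is thus at most $\kappa-3\eta$ for small $\beta$. Consequently the maximum $v_t$ of $\mathbb E\,e^{t(\phi+\psi)}$ over all instruments satisfies
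$$v_t\le1+t(\kappa-3\eta)+O(t^2)\qquad(t>0).$$

This maximum is multiplicative, by a standard duality argument (compare [18]). Regard the instrument as a quantum operation with output $\mathbb C^{\mathcal X}\otimes\mathcal H$ and Choi matrix $J$. The expectation is $\operatorname{Tr}J\Omega$, where
$$\Omega=\sum_{x,r,y,o}e^{t(\phi(x,r,y)+\psi(x,o))}\,|y\rangle\langle y|\otimes M_o\otimes\omega_{xr}^{\mathsf T}\ \ge0 .$$
Semidefinite duality provides $Z$ with $\Omega\le1\otimes Z$ and $\operatorname{Tr}Z=v_t$. Then $\Omega^{\otimes n}\le1\otimes Z^{\otimes n}$, so $\mathbb E\,e^{tn(\Phi+\Psi)}\le v_t^n$ for every instrument on $n$ positions. Markov's inequality with small $t$ proves the statement.

*Statement 3.* We first prove it for codewords, and then transfer it.

Change $f(m)$ in $o(n)$ positions to a word $\tilde f(m)\in\mathcal X_0^n$. The states $\rho_m$ and $W_{\tilde f(m)}=\bigotimes_iW_{\tilde f(m)_i}$ dominate each other up to a factor $e^{o(n)}$. Compute $\Psi$ with $X^n=\tilde f(m)$.

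If $\rho_m$ is measured directly, $\Psi$ has mean $o(1)$, so the event $\Psi<-\eta/3$ has negligible probability by Hoeffding's inequality. Applying the decoder first adds at most $e^{-\Delta n}$. These bounds do not involve $\beta$, and
$$\tilde W_{\tilde f(m)}\le(1+\beta/\mu)^ne^{o(n)}\rho_m .$$
So for small $\beta$, uniformly in $m$,
$$\Pr\{\Psi<-\eta/3\}\text{ is negligible when the decoder receives }\tilde W_{\tilde f(m)}. \tag{5}$$

To use Lemma 14 we need a test that does not know $X^n$. The $W_x$, $x\in\mathcal X_0$, are linearly independent: along a linear relation $PW$ is constant and $I(P;W)$ is affine, so $P$ would not be the only maximizer. Let $(W^x)$ be a Hermitian dual family, and for $u\in\mathcal X_0$ define
$$\mathcal S_u(\rho)=P(u)\big((1-\beta)\rho+\beta\operatorname{Tr}(\rho)\sigma\big)+\theta\sum_{x\in\mathcal X_0}\operatorname{Tr}(W^x\rho)\big(\delta_{ux}-P(u)\big)\tilde W_x .$$
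The first term has a positive definite Choi matrix, and the second sums to zero over $u$. For small $\theta>0$ this is therefore an instrument, and
$$\mathcal S_u(W_x)=q(u|x)\,\tilde W_x,\qquad q(u|x)=(1-\theta)P(u)+\theta\delta_{ux}.$$
Since $q$ is invertible, there is $\hat\psi$ with $\sum_uq(u|x)\hat\psi(u,o)=\psi(x,o)$.

Let $T$ be the following test. Apply $(\mathcal S_u)$ at every position, with results $U^n$, then the decoder, and then $(M_o)$ at every position. Accept if $\hat\Psi=\frac1n\sum_i\hat\psi(U_i,O_i)<-2\eta/3$.

On input $W_{x^n}$ with $x^n\in\mathcal X_0^n$, the decoder receives $\tilde W_{x^n}$, and the $U_i$ are independent of each other and of $O^n$. Hence $|\hat\Psi-\Psi|>\eta/3$ has negligible probability, uniformly in $x^n$. With (5) this shows that $\operatorname{Tr}W_{\tilde f(m)}T$ is negligible. By domination so is $\operatorname{Tr}\bar\rho T$, where $\bar\rho$ is the average of the $\rho_m$.

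Next we claim that $\zeta=\|\sqrt{\bar\rho}\sqrt{\sigma^{\otimes n}}\|_1\ge e^{-o(n)}$. We may assume $4\sqrt\zeta\le(1-\lambda)/2$. The projector $\Pi=\{\bar\rho>\sigma^{\otimes n}\}$ satisfies
$$\operatorname{Tr}\bar\rho(1-\Pi)+\operatorname{Tr}\sigma^{\otimes n}\Pi=1-\tfrac12\|\bar\rho-\sigma^{\otimes n}\|_1\le\zeta .$$
At least half of the messages therefore have $\operatorname{Tr}\rho_m\Pi\ge1-2\zeta$. For these, the gentle measurement lemma gives $\operatorname{Tr}\rho_m\Pi D_m\Pi\ge(1-\lambda)/2$. By Lemma 13,
$$\zeta\ge\sum_m\operatorname{Tr}\sigma^{\otimes n}\Pi D_m\Pi\ge\tfrac12|\mathcal M|\,e^{-nC(W)-o(n)}\ge e^{-o(n)},$$
as claimed.

Lemma 14 now shows that $\operatorname{Tr}\sigma^{\otimes n}T$ is negligible. But $\sigma^{\otimes n}$ is the average of $W_{X^n}$ over $X^n\sim P^{\otimes n}$, and on this input $(X^n,O^n)$ is distributed exactly as in our experiment. Comparing $\hat\Psi$ with $\Psi$ once more gives Statement 3, and with it the contradiction. ∎

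## VIII. Conclusion

For almost every channel, the best rate depends on the permitted disturbance $\epsilon_n$ as follows. It is the Holevo capacity if $\epsilon_n=e^{-o(n)}$. It is strictly smaller if $\epsilon_n=e^{-\Delta n}$, for any $\Delta>0$. From $\Delta=3\log(1/\mu)$ on, and for $\epsilon_n=0$, it equals $\max_k\frac1kC(S_k)$.

We have not determined the rate for intermediate $\Delta$, and Theorem 16 gives no estimate of the loss. Nor do we know whether its uniqueness hypothesis can be weakened to $C_{\rm cl}(W)<C(W)$. For faithful channels that are not regular, several simple factors of the group may act on one position. Theorems 8 and 9 still apply to them, but we have no finite expression for the supremum (3).
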